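\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cb}{\overline{\mathbb{C}}}
\newcommand{\Wb}{\overline{W}_{+}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\begin{document}

\title{A Short Proof of the Parametrization of Minimal Spectral Factors of Discrete-Time Rational Spectral Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Phi$ be a real rational $m\times m$ discrete-time spectral density of normal rank $r\geq 1$. Baggio and Ferrante proved that its minimal $m\times r$ spectral factors are obtained by multiplying the outer factor by the left all-pass divisors of the conjugate phase function $T$. This note gives a short proof of their theorem in its full generality: $\Phi$ may be rank-deficient or improper, and may have poles and zeros on the unit circle. Each $m\times r$ spectral factor $W$ determines an all-pass factorization $T=UV$, and we show that the products $WW^*$ and $UV$ cancel the same number of poles at every point of the extended complex plane. The only tools are the determinantal identities of Cauchy--Binet and Jacobi.
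\end{abstract}

\section{Introduction and problem definition}

Spectral factorization is a basic tool of filtering, optimal control and stochastic realization. In the last of these, the spectral factors of least McMillan degree describe the simplest state-space models of a stationary process \cite{LP-15}, so one wants to know all of them. Existence of an outer factor for a general rational matrix spectrum goes back to Youla \cite{Youla-1961} in continuous time; for discrete time see \cite{BF-2016}. Parametrizations of the minimal factors, under various additional hypotheses and mostly in continuous time, were obtained in \cite{FP-82,FMP-93,Fuhrmann-95,Ran-95,PR-01,PR-02}, among others. The idea of using the divisors of an all-pass function as parameters comes from this literature.

For an arbitrary real rational discrete-time density, Baggio and Ferrante conjectured in \cite{BF-2016}, and proved in \cite{BF-param}, that the minimal factors of full column rank correspond to the left all-pass divisors of the \emph{conjugate phase function}. Theirs is the only proof in this generality known to us. It first removes poles and zeros at infinity by a M\"obius map. It then treats coercive densities by means of state-space realizations, Stein equations and the description of all-pass divisors in \cite{FP-17}, with a separate argument for each inclusion. Finally, it reduces the general case to the coercive one through the Smith--McMillan form and a Wiener--Hopf factorization at infinity.

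The proof given here needs none of these steps. It starts from the relation
\[
\Phi=W_-\,T\,\Wb^{\,*}
\]
between the density $\Phi$, its outer and conjugate outer factors $W_-$ and $\Wb$, and the conjugate phase function $T$. Outside the closed unit disk, multiplication by $W_-$ on the left and by $\Wb^{\,*}$ on the right does not change pole degrees. In that region, a factorization $T=UV$ therefore cancels exactly as many poles as $\Phi=(W_-U)(V\Wb^{\,*})$. For all-pass $U$ and $V$, symmetry carries this equality into the disk, and on the circle nothing cancels in either product. Both inclusions of the theorem follow at once.

The ingredients are known. Testing minimality of a product point by point is the approach of \cite[Sec.~9.1]{BGKR}, and local degrees are also counted in the last part of the proof in \cite{BF-param}. The Cauchy--Binet formula is applied on the unit circle in \cite[Lemma~5]{BF-2016}, and determinants are used to compare cancellations in \cite[Lemma~2]{BF-min}. What this note adds is the direct comparison of the two products, identity \eqref{eq:local} below. The few facts about pole degrees that it requires are proved in full.

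{\noindent\bfseries Paper structure.} Section II contains the definitions and one elementary lemma. The theorem is stated and proved in Section III. Section IV works out an example, and Section V closes with a few remarks.

{\noindent\bfseries Notation.} All matrices are rational in $z$ with real coefficients, and $\R(z)^{m\times n}$ is the set of those of size $m\times n$. We put $G^*(z):=G^\top(1/z)$ and $\Cb:=\C\cup\{\infty\}$, with $1/0=\infty$ and $1/\infty=0$. Rational left and right inverses are written $G^{-L}$ and $G^{-R}$. For a scalar rational function $f$, $v_\alpha(f)$ is its order at $\alpha\in\Cb$: positive at a zero, negative at a pole, and $+\infty$ if $f\equiv0$. The degree of the pole of $G$ at $\alpha$ is the largest order of $\alpha$ as a pole of a minor of $G$, and the McMillan degree is the sum of these degrees (see \cite[Sec.~6.5]{K-80}, \cite[Sec.~III]{BF-2016}):
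\[
\delta(G;\alpha):=\max\{-v_\alpha(g):\ g\text{ is a minor of }G\},\qquad
\delta_M(G):=\sum_{\alpha\in\Cb}\delta(G;\alpha).
\]
Minors of all sizes are allowed, including the empty minor $1$, so that $\delta(G;\alpha)\geq0$.

\section{Background definitions and results}

\begin{Definition}
A \emph{spectral density} is a matrix $\Phi=\Phi^*\in\R(z)^{m\times m}$ that is positive semi-definite at every point of the unit circle which is not a pole. Let its normal rank be $r\geq1$. As in \cite{BF-param}, a \emph{spectral factor} of $\Phi$ is a matrix $W\in\R(z)^{m\times r}$ with $\Phi=WW^*$, and it is \emph{minimal} if $2\delta_M(W)=\delta_M(\Phi)$.
\end{Definition}

\begin{Definition}
A square matrix $U$ is \emph{all-pass} if $UU^*=I$, or equivalently $U^*U=I$. If $T$ and $U$ are all-pass and of the same size, $U$ is a \emph{left all-pass divisor} of $T$ when the all-pass cofactor $V:=U^*T$, which is the unique solution of $T=UV$, satisfies $\delta_M(U)+\delta_M(V)=\delta_M(T)$.
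\end{Definition}

The statement of the theorem involves two particular spectral factors:
\begin{itemize}
\item the \emph{outer} factor $W_-$, which is analytic, together with a left inverse, in $\{z\in\Cb:|z|>1\}$;
\item the \emph{conjugate outer} factor $\Wb$, which is analytic, together with a left inverse, in $\{z\in\C:|z|<1\}$.
\end{itemize}
Both exist for every $\Phi$ as above (apply \cite[Theorem~1]{BF-2016} to $\Phi^\top$ and transpose). We use only these defining properties; in particular, we do not assume that the two factors are minimal. The \emph{conjugate phase function} is $T:=W_-^{-L}\Wb$.

The spectral factors are exactly the products $W_-U$ with $U\in\R(z)^{r\times r}$ all-pass. Indeed, every such product is a spectral factor. Conversely, if $WW^*=W_-W_-^*$, then $U:=W_-^{-L}W$ satisfies
\[
UU^*=W_-^{-L}W_-W_-^*(W_-^{-L})^*=I,\qquad WU^*=W_-W_-^*(W_-^{-L})^*=W_-,
\]
so that $W=W_-U$. In particular, $T$ is all-pass and $\Wb=W_-T$.

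\begin{Lemma}\label{lem}
Let $G$ be a real rational matrix and let $\alpha\in\Cb$.
\begin{enumerate}
\item $\delta(G^*;\alpha)=\delta(G;1/\alpha)$.
\item If $L$, $L^{-L}$, $R$ and $R^{-R}$ are analytic at $\alpha$, then $\delta(LGR;\alpha)=\delta(G;\alpha)$.
\item If $G$ is all-pass, then $\delta(G;1/\alpha)=\delta(G;\alpha)+v_\alpha(\det G)$.
\item If $|\alpha|=1$, then $\delta(GG^*;\alpha)=2\delta(G;\alpha)=2\delta(G^*;\alpha)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1) The minors of $G^*$ are the functions $g(1/z)$, with $g$ a minor of $G$.

2) By the Cauchy--Binet formula, every minor of $LGR$ is a linear combination of minors of $G$ with coefficients analytic at $\alpha$. This gives $\delta(LGR;\alpha)\leq\delta(G;\alpha)$. The same argument applied to $G=L^{-L}(LGR)R^{-R}$ gives the reverse inequality.

3) By Jacobi's formula for complementary minors, the minors of $G^{-1}$ are, up to sign, the functions $g/\det G$, with $g$ ranging over all minors of $G$. Hence $\delta(G^{-1};\alpha)=\delta(G;\alpha)+v_\alpha(\det G)$. Now use $G^{-1}=G^*$ and point 1).

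4) Let $d:=\delta(G;\alpha)$, and let $g_{\mathbf{ik}}$ be the minor of $G$ with row set $\mathbf i$ and column set $\mathbf k$. The order of a rational function at $\alpha$ can be read from its growth as $z\to\alpha$ along the unit circle. On the circle $G^*(z)$ is the conjugate transpose of $G(z)$. Thus $\delta(G^*;\alpha)=d$ and, by Cauchy--Binet, the $(\mathbf i,\mathbf j)$ minor of $GG^*$ is
\[
\sum_{\mathbf k}g_{\mathbf{ik}}(z)\,\overline{g_{\mathbf{jk}}(z)}=O(|z-\alpha|^{-2d}).
\]
For $\mathbf j=\mathbf i$ this sum is at least $|g_{\mathbf{ik}}(z)|^2$ for each $\mathbf k$. Choosing $\mathbf i,\mathbf k$ with $v_\alpha(g_{\mathbf{ik}})=-d$ shows that the order $2d$ is attained.
\end{proof}

We count the poles cancelled at $\alpha$ in a product $FG$ by
\[
c_\alpha(F,G):=\delta(F;\alpha)+\delta(G;\alpha)-\delta(FG;\alpha).
\]

\section{Main result}

The parametrization \eqref{eq:param} below is \cite[Theorem~1]{BF-param}.

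\begin{Theorem}\label{thm}
Let $\Phi\in\R(z)^{m\times m}$ be a spectral density of normal rank $r\geq1$, with outer factor $W_-$ and conjugate phase function $T$. For every all-pass $U\in\R(z)^{r\times r}$, the matrices $W:=W_-U$ and $V:=U^*T$ satisfy
\begin{equation}\label{eq:global}
2\delta_M(W)-\delta_M(\Phi)=\delta_M(U)+\delta_M(V)-\delta_M(T).
\end{equation}
Consequently, the set $\mathscr W$ of minimal $m\times r$ spectral factors of $\Phi$ is
\begin{equation}\label{eq:param}
\mathscr W=\{W_-U:\ U\text{ is a left all-pass divisor of }T\}.
\end{equation}
\end{Theorem}

\begin{proof}
We have $WW^*=\Phi$ and $UV=T$. We show that
\begin{equation}\label{eq:local}
c_\alpha(W,W^*)=c_\alpha(U,V)\qquad\text{for all }\alpha\in\Cb,
\end{equation}
in three parts, according to the position of $\alpha$.

{\em Part I: $|\alpha|>1$, including $\alpha=\infty$.} From $\Wb=W_-T=WV$ we get $W=\Wb V^*$. Therefore
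\[
W=W_-U,\qquad W^*=V\Wb^{\,*},\qquad \Phi=W_-T\Wb^{\,*}.
\]
At $\alpha$, the matrix $W_-$ is analytic together with a left inverse, and $\Wb^{\,*}$ is analytic together with its right inverse $(\Wb^{\,-L})^*$. Point 2) of Lemma~\ref{lem} gives
\[
\delta(W;\alpha)=\delta(U;\alpha),\qquad \delta(W^*;\alpha)=\delta(V;\alpha),\qquad \delta(\Phi;\alpha)=\delta(T;\alpha).
\]
So \eqref{eq:local} holds term by term.

{\em Part II: $|\alpha|<1$.} By Part I, it suffices to check that neither side of \eqref{eq:local} changes when $\alpha$ is replaced by $1/\alpha$. On the left, by point 1), this replacement exchanges the degrees of $W$ and $W^*$ and preserves that of $\Phi=\Phi^*$. On the right, point 3) and $\det T=\det U\det V$ give
\[
c_{1/\alpha}(U,V)-c_\alpha(U,V)=v_\alpha(\det U)+v_\alpha(\det V)-v_\alpha(\det T)=0.
\]

{\em Part III: $|\alpha|=1$.} The left side of \eqref{eq:local} is zero by point 4). The right side is zero because $U$, $V$ and $T$ are unitary on the circle, hence bounded and without poles there.

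This proves \eqref{eq:local}. Summing over $\alpha\in\Cb$, and noting that $\delta_M(W^*)=\delta_M(W)$ by point 1), we obtain \eqref{eq:global}. The left side of \eqref{eq:global} vanishes exactly when $W$ is minimal, and the right side vanishes exactly when $U$ is a left all-pass divisor of $T$. Since every spectral factor is $W_-U$ for some all-pass $U$, \eqref{eq:param} follows.
\end{proof}

\section{A numerical example}

Consider $\Phi:=W_-W_-^*$, where
\[
W_-(z)=\begin{bmatrix}1+z^{-1}&0\\ 0&1+z^{-1}\\ (z-1)^{-1}&0\end{bmatrix}.
\]
This $3\times3$ density has normal rank $2$, is improper, and has a pole at $1$ and a zero at $-1$. The left inverse $\frac{z}{z+1}[\,I_2\ \ 0\,]$ shows that $W_-$ is outer. Likewise, $\frac{1}{z+1}[\,I_2\ \ 0\,]$ shows that $\Wb=zW_-$ is conjugate outer. Hence $T=zI_2$ and $\delta_M(T)=2$. The poles of $\Phi$ are $0$, $1$ and $\infty$, each of degree $2$, so $\delta_M(\Phi)=6$.

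We first find the left all-pass divisors $U$ of $T$. The cofactor is $V=zU^*$, and $\det U\det V=z^2$ gives $\delta(U;\infty)+\delta(V;\infty)\geq2$. If $U$ is a divisor, then $U$ and $V$ can have no other pole. Both are then polynomial, which forces $U=(I-\Pi+z\Pi)O$, with $O=U(1)$ orthogonal and $\Pi$ constant. The all-pass condition reads $\Pi=\Pi^\top\Pi$, that is, $\Pi$ is an orthogonal projector. Conversely, any such $U$ has degree $\rank\,\Pi$ and its cofactor has degree $2-\rank\,\Pi$. By Theorem~\ref{thm}, the minimal spectral factors are therefore
\[
W_-(z)\,(I-\Pi+z\Pi)\,O,\qquad \Pi=\Pi^\top=\Pi^2\in\R^{2\times2},\quad O\in\R^{2\times 2}\text{ orthogonal}.
\]
Up to $O$, these are $W_-$, $\Wb$ and a one-parameter family indexed by the lines of $\R^2$.

Identity \eqref{eq:global} also gives the degree of a non-minimal factor. For $U=\diag(z^2,1)$ we have $V=\diag(z^{-1},z)$, so the right side of \eqref{eq:global} is $2+2-2=2$, and $\delta_M(W_-U)=4$. Indeed,
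\[
W_-(z)U(z)=\begin{bmatrix}z^2+z&0\\ 0&1+z^{-1}\\ z^2(z-1)^{-1}&0\end{bmatrix}
\]
has poles of degrees $1$, $1$ and $2$ at $0$, $1$ and $\infty$, respectively.

\section{Conclusions}

The parametrization theorem of \cite{BF-param} follows from a pointwise comparison of the products $\Phi=WW^*$ and $T=UV$, in which rank deficiency and singularities on the unit circle or at infinity require no preliminary reduction. The same comparison determines the McMillan degree of every $m\times r$ spectral factor, minimal or not, from its associated all-pass factorization. Since the argument uses no realizations, it does not produce state-space formulas for the factors. For coercive biproper densities, such formulas can be found in \cite{BF-param}, which builds on \cite{FP-17}.

\end{document}
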